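\documentclass{llncs}
\usepackage{amsmath,amssymb}
\newtheorem{fact}[theorem]{Fact}
\newcommand{\N}{\mathcal N}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\IC}{\mathrm{IC}}
\newcommand{\PC}{\mathrm{PC}}
\newcommand{\PIC}{\mathrm{PIC}}
\newcommand{\LT}{\mathrm{LT}}
\newcommand{\pure}{\mathrm{pure}}
\newcommand{\va}{\mathbf a}
\newcommand{\vb}{\mathbf b}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Braess's Paradox in Planar Wireless Networks: Tight Constants for Large Path-Loss Exponents}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Better hardware can lower the throughput that selfish wireless links reach at equilibrium. Dinitz and Parter proved this in the SINR model for interference cancellation, for power control, and for a lower decoding threshold. In each case they bounded the loss by an unspecified constant, gave an example that loses a factor of at most $2$, and asked for the tight constants.

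We show that no absolute constant exists, and we find the exact rate of growth in the plane. Fix the SINR threshold $\beta>1$ and any one of the three upgrades. As the path-loss exponent $\alpha$ tends to infinity, the largest factor by which the upgrade can lower the worst no-regret throughput is
\[
\Big(\frac{8\pi}{t_\beta}+o(1)\Big)\sqrt\alpha,
\qquad\text{where}\quad 2\sum_{j\ge1}e^{-j^2t_\beta^2}=\frac1\beta .
\]
For pure Nash equilibria $8\pi$ becomes $2\pi$. An upper bound of $O(\sqrt\alpha)$ holds for all $\alpha\ge1$ and $\beta>1$; the best earlier techniques give $O(\alpha^4)$. The examples are also severe at ordinary parameter values: for $\alpha=4$ and $\beta=1.1$ each upgrade can lose a factor of $14$, and a lower threshold can lose a factor of $40$.
\end{abstract}

\section{Introduction}

A wireless technology is usually judged by its effect on \emph{capacity}, the largest number of links that can succeed at once. When every link decides for itself whether to transmit, however, what matters is the number of links that succeed at equilibrium. Dinitz and Parter~\cite{DP13} showed that these two measures can move in opposite directions. As with the new road in Braess's paradox~\cite{Braess68}, an upgrade that cannot reduce the capacity may still make the equilibria worse.

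They studied three basic upgrades of the uniform-power SINR model: interference cancellation (IC), power control (PC), and lowering the SINR threshold from $\beta$ to some $\beta'\in(1,\beta)$ (LT). Their examples lose factors of $3/2$, $3/2$ and $2$ respectively. They also proved that the loss is $O(1)$, where the model parameters are treated as constants, and they left the tight constants open. One might hope from these examples that the truth is a small universal number. We show that it is not, and that it is governed by a problem of packing points on a circle.

\subsection{Our Results}

All networks in this paper lie in the Euclidean plane, and formal definitions are in Section~\ref{sec:prelim}. For a set of links $L$, let $\OPT(L)$ be the capacity before the upgrade. Let $\N_{\min}(L)$ and $\N_{\max}(L)$ be the values of the worst and best no-regret solutions before the upgrade, and let $\N^X_{\min}(L)$ be the value of the worst one after upgrade $X$. The \emph{Braess ratio} of $X$ is
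\[
B^X=\sup_L \ \N_{\min}(L)/\N^X_{\min}(L).
\]
We define $B^X_{\pure}$ in the same way from the worst pure Nash equilibria, over networks in which both games have one. Finally, let $t_\beta>0$ be the unique solution of $2\sum_{j\ge1}e^{-j^2t^2}=1/\beta$.

\begin{theorem}\label{thm:main}
Fix $\beta>1$, a maximum power $P_{\max}\ge2$, and $X\in\{\IC,\PC,\LT\}$, with $\beta'\in(1,\beta)$ fixed in the last case. As $\alpha\to\infty$,
\[
B^X=\Big(\frac{8\pi}{t_\beta}+o(1)\Big)\sqrt\alpha
\qquad\text{and}\qquad
B^X_{\pure}=\Big(\frac{2\pi}{t_\beta}+o(1)\Big)\sqrt\alpha .
\]
Moreover, $\OPT(L)\le(8\pi/t_\beta+o(1))\sqrt\alpha\cdot\N^X_{\min}(L)$ uniformly over all $L$.
\end{theorem}

The upper bounds of~\cite{DP13} for these upgrades have the form $\N^X_{\min}\ge\N_{\max}/c$. Since $\N_{\min}\le\N_{\max}\le\OPT$, the best possible $c$ is also $(8\pi/t_\beta+o(1))\sqrt\alpha$. The coefficient $8\pi/t_\beta$ is about $27.1$ for $\beta=1.1$ and about $21.2$ for $\beta=2$. The same formula gives the price of total anarchy of the original game (Corollary~\ref{cor:poa}). So, to leading order, an upgrade can cost as much as selfishness itself.

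Theorem~\ref{thm:main} is asymptotic, and we do not claim that it is accurate for small $\alpha$. The next result covers every $\alpha\ge1$. It also covers the combination of power control and interference cancellation (PIC).

\begin{theorem}\label{thm:uniform}
For all $\alpha\ge1$ and $\beta>1$, every noise level, every $L$ and every $X\in\{\IC,\PC,\PIC,\LT\}$, we have $\OPT(L)\le701\sqrt\alpha\cdot\N^X_{\min}(L)$. On the other hand, if $\alpha=4$ and $\beta=1.1$, then $B^{\IC}\ge14$, $B^{\PC}\ge14$, and $B^{\LT}\ge40$ for every $\beta'\in(1,\beta)$.
\end{theorem}

We have not tried to optimize the number $701$.

For IC and LT, the examples of~\cite{DP13} have a stronger property: \emph{every} equilibrium after the upgrade is worse than \emph{every} equilibrium before it. The loss in this sense also has order $\sqrt\alpha$, although here we do not determine the leading constant.

\begin{theorem}\label{thm:strong}
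Fix $\beta>1$. Let $X=\IC$, or let $X=\LT$ with $\max\{1,2\beta/3\}<\beta'<\beta$. For every $\alpha>0$ there is a network with a unique no-regret solution before the upgrade, of value $k+1$, and a unique one after it, of value $2$. Here $k\ge(2\pi/t_{4\beta}-o(1))\sqrt\alpha$ as $\alpha\to\infty$. Furthermore $B^{\PIC}\ge(k+1)/2$, so $B^{\PIC}=\Theta(\sqrt\alpha)$ for fixed $\beta$.
\end{theorem}

All our examples are built from \emph{rings}: about $2\pi\sqrt\alpha/t_\beta$ links that point at a common center. These links can succeed together, but one sender at the center blocks them all. Most of the work goes into showing that, to leading order, nothing beats a ring. Seen from a sender, a link determines two directions, one to each of its endpoints, and we assign to the link their bisector. After a negligible set of links is discarded, two links whose bisectors differ by a small angle $\theta$ interfere with each other by essentially at least $e^{-\alpha\theta^2}$ on average. Feasibility then bounds a Gaussian energy on the circle, and regular polygons minimize that energy.

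\subsection{Related Work}

The transmission game is due to Andrews and Dinitz~\cite{AD09}, and Dinitz~\cite{Din10} studied its no-regret behavior. \'Asgeirsson and Mitra~\cite{AM11} showed that no-regret play achieves a $2^{-O(\alpha)}$ fraction of the uniform-power capacity in every metric space. They bound the total effect of one sender on a large subset of a feasible set, by charging it to the nearest sender of that subset. The upper bounds of~\cite{DP13} rest on this argument, and our Lemma~\ref{lem:game} is a version of it that keeps track of the constants.

The closest work on the dependence on $\alpha$ is by Bodlaender and Halld\'orsson~\cite{BH14}. In the plane they pass to a well-separated subset, losing a factor $O(\alpha^4)$, and then charge to six ``guards''. This replaces $2^{O(\alpha)}$ by $O(\alpha^4)$ in the no-regret analysis, which is the best earlier bound that we know. We borrow from them the idea of guards and the use of $(1+1/\alpha)^\alpha\le e$, but we avoid the separation step. We know of no earlier lower bound for planar networks that grows with $\alpha$.

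The square root is the one that appears in the approximation of convex bodies by Dudley~\cite{Dudley74} and by Bronshteyn and Ivanov~\cite{BI76}. Arya, Malamatos and Mount~\cite{AMM02} used such approximations to choose few representatives for nearest-neighbor queries. Our Lemma~\ref{lem:disks} is a statement of the same kind that handles all distance scales at once. The energy inequality that we use is from Cohn and Kumar~\cite{CK07}.

Dinitz and Parter also compare PIC with IC, where the loss is logarithmic in the ratio of distances. We do not consider that comparison: our baseline is always uniform power without cancellation.

\section{Preliminaries}\label{sec:prelim}

\subsection{The Communication Model}

A network is a finite set $L$ of links $v=(s_v,r_v)$ in the plane, which we identify with $\mathbb C$. No sender is located at a receiver, and we write $d_{uv}=|s_u-r_v|$. A sender $s_u$ using power $P_u$ is heard at $r_v$ with strength $P_u/d_{uv}^\alpha$. Link $v$ \emph{succeeds} if its own signal is at least $\beta$ times the sum of all other signals and the noise $\eta\ge0$. In~\cite{DP13} the smallest $d_{uv}$ is normalized to $1$, which can be arranged by rescaling the distances and the noise.

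In the \emph{basic} model each power is $0$ or $P_{\max}$, where $P_{\max}\ge2$ is an integer. Under PC it may be any of $0,1,\dots,P_{\max}$. Under LT the threshold is $\beta'$. Under IC a receiver repeatedly tries to decode and remove the strongest remaining signal. It can do so if that signal is at least $\beta$ times the sum of the other remaining signals and the noise, and the link succeeds if its own signal is eventually decoded. In particular, as in the examples of~\cite{DP13}, two signals of equal strength are never decoded. PIC allows both PC and IC.

A set of links is \emph{feasible} if all of them succeed in the basic model when exactly they transmit. The size of the largest feasible set is $\OPT(L)$. Suprema over $L$ range over all noise levels and all networks with $\OPT(L)\ge1$.

For a link $v$ in a feasible set, let $\beta_v=\beta/(1-\beta\eta d_{vv}^\alpha/P_{\max})\in[\beta,\infty]$. The \emph{affectance} of $u\ne v$ on $v$ is
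\[
a_u(v)=\min\{1,\ \beta_v(d_{vv}/d_{uv})^\alpha\},
\]
and $a_v(v)=0$. If $A$ is feasible then $\sum_{w\in A}a_w(v)\le1$ for all $v\in A$. If $v$ transmits and fails in the basic model, then the affectances of the transmitting links on $v$ sum to at least $1$.

Call a feasible set $A$ \emph{$M$-amenable} if $\sum_{v\in A}a_w(v)\le M$ for every $w\in A$. In any feasible set these sums average at most $1$, so Markov's inequality gives the following, as in~\cite{AM11}.

\begin{fact}\label{fact:amenable}
For $M>1$, every feasible set has an $M$-amenable subset containing at least a $1-1/M$ fraction of its links.
\end{fact}

\subsection{Basic Game Theory}

Each link is a player and chooses its power. Its utility is $1$ if it succeeds, $-1$ if it transmits and fails, and $0$ if it is silent. A \emph{no-regret solution} is a distribution over strategy profiles in which no player can raise its expected utility by switching to a fixed power. Its \emph{value} is the expected number of successful links. Pure and mixed Nash equilibria are special cases.

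These distributions are exactly the limits, as $\epsilon\to0$, of the empirical distributions of $\epsilon$-regret histories. Since~\cite{DP13} takes $\epsilon$ to be arbitrarily small, we work with the limits directly. We will repeatedly use two consequences of the definition.

\begin{fact}\label{fact:dom}
In a no-regret solution, a link that would succeed with probability $1$ at some fixed power does succeed with probability $1$. A link that succeeds with probability $0$ is silent with probability $1$.
\end{fact}

\section{Interference Cancellation}\label{sec:ic}

We first describe two networks that will serve for all of the upgrades, and then analyze them under IC. In the examples, signal strengths at a receiver are measured relative to the full-power signal of its own sender.

A \emph{ring} with $k$ links, center $z$, link length $\delta$ and offset $\lambda\ge1$ has receivers $z+\lambda\delta e^{2\pi\mathrm ij/k}$ and senders $z+(\lambda+1)\delta e^{2\pi\mathrm ij/k}$, for $0\le j<k$. The squared distance from a receiver to the sender $j$ steps away is $\delta^2(1+4\lambda(\lambda+1)\sin^2(\pi j/k))$. So each link suffers interference at most
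\[
I_k=\sum_{j=1}^{k-1}\big(1+8\sin^2(\pi j/k)\big)^{-\alpha/2}
\]
from the rest of its ring. A full-power sender at the center is heard with strength $\lambda^{-\alpha}$. Let $k(\alpha,\beta)$ be the largest $k\ge1$ with $I_k<1/\beta$. It exists because $I_1=0$ and $I_k\ge(k-1)3^{-\alpha}$.

\begin{lemma}\label{lem:ring}
For fixed $\beta>1$ we have $k(\alpha,\beta)\ge(2\pi/t_\beta-o(1))\sqrt\alpha$ as $\alpha\to\infty$. Also, $k(4,1.1)\ge10$.
\end{lemma}

\begin{proof}
Fix $t>t_\beta$ and let $k=\lfloor2\pi\sqrt\alpha/t\rfloor$. For fixed $j$, the terms of $I_k$ with indices $j$ and $k-j$ tend to $e^{-j^2t^2}$. For $j\le k/2$ we have $\sin(\pi j/k)\ge2j/k$, so for $\alpha\ge2$ Bernoulli's inequality bounds these terms by $1/(1+4j^2t^2/\pi^2)$. By dominated convergence, $I_k\to2\sum_{j\ge1}e^{-j^2t^2}<1/\beta$.

For $\alpha=4$ we have $I_{10}<2(0.322+0.071+0.026+0.015)+0.013<1/1.1$. \qed
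\end{proof}

\paragraph{The network $L_h$.}
Fix an integer $h\ge1$ and a real $\kappa>1/\beta$, and let $k=k(\alpha,\beta)$. There is no noise. Put $\omega_j=e^{2\pi\mathrm ij/h}$ for $0\le j<h$, and let $\delta>0$ be a parameter that is chosen last and is sufficiently small. The network has three kinds of links.
\begin{itemize}
\item One \emph{control} link has its sender at $0$ and its receiver at $\delta$.
\item For each $j$ there are two \emph{blockers}, which we call partners. Both have their receiver at $q_j=\kappa^{-1/\alpha}\omega_j$, and their senders are at $q_j+\omega_je^{\pm\mathrm i/h}$.
\item The sender of each blocker is the center of a ring with $k$ links, link length $\delta$ and offset $1$.
\end{itemize}
Blockers have length $1$, and at full power the control link is heard at each $q_j$ with strength $\kappa$. Let $J$ be the total interference at $q_j$ from the blockers of the other $h-1$ pairs.

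If $h=1$ then $J=0$. If $h$ and $\kappa$ are fixed and $\alpha\to\infty$, then $J\to0$. To see this, note that in the limit $q_j=\omega_j$, and the senders of pair $j$ are $2\cos(1/(2h))\,\omega_je^{\pm\mathrm i/(2h)}$. Such a sender is at distance $1$ from $\omega_j$. Its argument is closer to that of $\omega_j$ than to that of any other $\omega_{j'}$, so its distance from $\omega_{j'}$ is strictly larger than $1$. From now on we assume that either $h=1$, or $\alpha$ is large enough in terms of the other parameters.

\begin{lemma}\label{lem:gadget}
Let $X\in\{\IC,\PC,\LT\}$. Suppose that the control link has a nonzero power $P$ in game $X$ with the following property: when it uses $P$ and all rings are silent, every full-power blocker whose partner is silent succeeds. Then
\[
B^X\ge\frac{4hk+2}{h+2}\qquad\text{and}\qquad B^X_{\pure}\ge\frac{hk+1}{h+1}.
\]
\end{lemma}

\begin{proof}
Since $\delta$ is small, the control link succeeds at any nonzero power, whatever the other links do.

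Consider a no-regret solution of the basic game, and apply Fact~\ref{fact:dom} three times. First, the control link always transmits. Since $\kappa>1/\beta$, the blockers never succeed, so they are silent. A ring link then suffers at most $I_k<1/\beta$ from its own ring, and an amount that vanishes with $\delta$ from all other links. So every ring link always succeeds, and $\N_{\min}(L_h)=2hk+1$.

In game $X$, let the control link use power $P$ and let the rings be silent. Let each blocker independently use full power with probability $1/2$, and be silent otherwise. A blocker whose partner transmits hears an interfering signal of strength $1$. It therefore fails at every available power, even under IC. A blocker whose partner is silent succeeds at full power. So each blocker has expected utility $0$ and cannot do better. A ring link that deviates hears a signal of strength $1$ from its center with probability $1/2$, and fails in that event, so it cannot gain either. This is a mixed Nash equilibrium. Each blocker succeeds with probability $1/4$, so the value is $1+h/2$, which gives the first bound.

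For the second bound, delete one blocker of each pair together with its ring. The basic game has a unique no-regret solution as before. It is a pure equilibrium of value $hk+1$. In game $X$, the profile in which the control link uses $P$, the blockers use full power and the rings are silent is a pure equilibrium of value $h+1$. \qed
\end{proof}

Suppose that for every $h$ the hypothesis of Lemma~\ref{lem:gadget} holds when $J$ is below some positive number independent of $\alpha$. We may then apply Lemma~\ref{lem:ring}, letting first $\alpha\to\infty$ and then $h\to\infty$. We may also take $h=1$ for any $\alpha$. This gives
\begin{equation}\label{eq:lower}
\begin{gathered}
B^X\ge\Big(\frac{8\pi}{t_\beta}-o(1)\Big)\sqrt\alpha,\qquad
B^X_{\pure}\ge\Big(\frac{2\pi}{t_\beta}-o(1)\Big)\sqrt\alpha,\\
B^X\ge\frac{4k(\alpha,\beta)+2}{3}\quad\text{for every }\alpha>0 .
\end{gathered}
\end{equation}
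The last bound is at least $14$ when $\alpha=4$ and $\beta=1.1$.

\begin{proposition}\label{prop:ic}
The bounds~\eqref{eq:lower} hold for $X=\IC$.
\end{proposition}

\begin{proof}
Take $\kappa=2\beta$ and $P=P_{\max}$, and suppose that $J\le1/\beta$. A blocker whose partner is silent first cancels the control link, since $\kappa\ge\beta(1+J)$. It then decodes its own signal, since $1\ge\beta J$. \qed
\end{proof}

\paragraph{The network $L'$.}
To make every equilibrium bad, we use links that tolerate one nearby sender but not two, as in the IC example of~\cite{DP13}. Again there is no noise, $\kappa>1/\beta$, and $\delta$ is sufficiently small. Take a ring centered at $0$ with $k=k(\alpha,4\beta)$ links, link length $1$ and offset $(4\beta/3)^{1/\alpha}$. Add two links $\ell_1$ and $\ell_2$ with
\[
s_1=0,\quad r_1=-\delta^2,\qquad s_2=(1+\kappa^{1/\alpha})\delta,\quad r_2=\delta .
\]
At $r_2$ the signal of $s_1$ has strength $\kappa$, and the interference from the ring vanishes with $\delta$. At a ring receiver, $s_1$ has strength $3/(4\beta)$, and the strength of $s_2$ tends to $3/(4\beta)$ as $\delta\to0$.

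\begin{proposition}\label{prop:strongic}
The basic game on $L'$ has a unique no-regret solution, of value $k+1$. If $\kappa=2\beta$, then the IC game has a unique no-regret solution, of value $2$.
\end{proposition}

\begin{proof}
In both games $\ell_1$ succeeds whatever the others do, so it always transmits. In the basic game $\ell_2$ is then silent, because $\kappa>1/\beta$. Each ring link suffers less than $1/(4\beta)+3/(4\beta)=1/\beta$, so it always succeeds.

Under IC, $r_2$ cancels $s_1$ and then decodes $s_2$, whatever the ring does. So $\ell_2$ always transmits too. At a ring receiver the link's own signal is the strongest, so nothing can be canceled before it. The interference from $s_1$ and $s_2$ is close to $3/(2\beta)>1/\beta$. Hence the ring is silent. \qed
\end{proof}

\section{Power Control}

With power control, the control link can get out of the way of the blockers by itself.

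\begin{proposition}\label{prop:pc}
The bounds~\eqref{eq:lower} hold for $X=\PC$. Also, $B^{\PIC}\ge(k(\alpha,4\beta)+1)/2$.
\end{proposition}

\begin{proof}
In $L_h$ take $\kappa=3/(2\beta)$ and $P=1$, and suppose that $J\le1/(4\beta)$. A blocker whose partner is silent suffers at most $\kappa/P_{\max}+J\le1/\beta$, so it succeeds.

For PIC take $L'$ with $\kappa=2\beta$. Let $\ell_1$ and $\ell_2$ use full power and let the ring be silent. Both $\ell_1$ and $\ell_2$ succeed. A ring link that deviates cannot decode its own signal first at any power, since $s_1$ and $s_2$ together exceed $1/\beta$. It cannot decode $s_1$ or $s_2$ first either, since for small $\delta$ their strengths differ by a factor less than $\beta$. So this is a pure equilibrium of value $2$, while $\N_{\min}(L')=k(\alpha,4\beta)+1$. \qed
\end{proof}

\section{Decreasing the SINR Threshold}

Here the upgrade lets the blockers tolerate the control link. Noise can play the same role, which saves the control link altogether.

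\begin{proposition}\label{prop:lt}
Let $1<\beta'<\beta$. The bounds~\eqref{eq:lower} hold for $X=\LT$, and $B^{\LT}\ge4k(\alpha,\beta)$ for every $\alpha>0$. If $\beta'>2\beta/3$ and $1/\beta<\kappa<1/\beta'$, then the LT game on $L'$ has a unique no-regret solution, of value $2$.
\end{proposition}

\begin{proof}
In $L_h$ take $\kappa\in(1/\beta,1/\beta')$ and $P=P_{\max}$. The hypothesis of Lemma~\ref{lem:gadget} holds as soon as $\kappa+J\le1/\beta'$.

Next delete the control link from $L_1$, and add noise with $\beta'<P_{\max}/\eta<\beta$. In the basic game the blockers never succeed. For small $\delta$ the noise is negligible for the rings, so the value is $2k(\alpha,\beta)$. Under LT a blocker that transmits alone succeeds. The mixed profile from Lemma~\ref{lem:gadget} is therefore again an equilibrium, now of value $1/2$.

In $L'$, link $\ell_1$ always transmits, and so does $\ell_2$ because $\kappa<1/\beta'$. The ring links then suffer interference close to $3/(2\beta)>1/\beta'$ or more, so they are silent. \qed
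\end{proof}

Together with Lemma~\ref{lem:ring}, Propositions~\ref{prop:ic}--\ref{prop:lt} prove all the lower bounds in Theorems~\ref{thm:main}--\ref{thm:strong}.

\section{Matching Upper Bounds}

We now show that the examples cannot be improved to leading order. For a feasible set $A\subseteq L$, let
\[
H(A)=\max_{u\in L}\sum_{v\in A}a_u(v).
\]
The first lemma reduces everything to a bound on $H$.

\begin{lemma}\label{lem:game}
Let $A$ be feasible. In the basic game and in each of the four upgraded games, every no-regret solution of value $V$ satisfies $|A|\le(4H(A)+1)V$. Every pure Nash equilibrium of value $V$ satisfies $|A|\le(H(A)+1)V$.
\end{lemma}

\begin{proof}
Let $p_u$ and $x_u$ be the probabilities that $u$ transmits and that it succeeds. Its utility $2x_u-p_u$ is nonnegative, so $\sum_up_u\le2V$. For $v\in A$, let $f_v$ be the probability that $v$ would fail if it switched to $P_{\max}$. Then $1-2f_v\le2x_v-p_v\le x_v$, so $f_v\ge(1-x_v)/2$.

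In all five games, a link whose SINR without cancellation is at least $\beta$ succeeds. No sender exceeds $P_{\max}$. So whenever $v$ would fail, the affectances of the transmitting links on $v$ sum to at least $1$. Hence $f_v\le\sum_up_ua_u(v)$. Summing over $A$ gives $(|A|-V)/2\le H(A)\sum_up_u\le2H(A)V$.

In a pure equilibrium $\sum_up_u=V$ and $f_v\ge1-x_v$, and the same sum gives $|A|-V\le H(A)V$. \qed
\end{proof}

\subsection{Guards and Bisectors}

Fix an $M$-amenable set $A$ and a link $u\in L$, and put the origin at $s_u$. If some sender of $A$ is at the origin, then $\sum_{v\in A}a_u(v)\le1+M$, which is within all the bounds below. We assume from now on that this is not the case.

For $v\in A$, let $o_v=r_v$ if $|r_v|\ge d_{vv}$. Otherwise let $o_v$ be the point of the segment from $r_v$ to $s_v$ that is equidistant from $0$ and $s_v$. Let $D_v$ be the closed disk with center $o_v$ and radius $\rho_v=|o_v|$. This disk contains $s_v$ and has the origin on its boundary.

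Moving a receiver towards its sender shortens the link by the distance moved, and shortens its other distances by no more than that. Since $d_{vv}<d_{wv}$ in a feasible set, no ratio $d_{vv}/d_{wv}$ increases. Thus
\begin{equation}\label{eq:feas}
\sum_{w\in A\setminus\{v\}}\Big(\frac{|s_v-o_v|}{|s_w-o_v|}\Big)^{\alpha}\le\frac1\beta
\qquad\text{for all }v\in A .
\end{equation}

We say that $w\in A$ \emph{guards} $v$ if $|s_w-o_v|\le(1+1/\alpha)\rho_v$.

\begin{lemma}\label{lem:guard}
For $W\subseteq A$, the total affectance of $u$ on the links guarded by members of $W$ is at most $(1+eM)|W|$.
\end{lemma}

\begin{proof}
Suppose that $w\ne v$ guards $v$, and let $R=\max\{|r_v|,d_{vv}\}$. The disk $D_v$ lies in the disk of radius $R$ about $r_v$, so $d_{wv}\le R+\rho_v/\alpha\le(1+1/\alpha)R$. Since $\beta_v>1$, we have $a_u(v)=\min\{1,\beta_v(d_{vv}/R)^\alpha\}$. Hence $a_u(v)\le e\cdot a_w(v)$. The links guarded by $w$, including $w$ itself, therefore contribute at most $1+eM$. \qed
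\end{proof}

Let $\va,\vb$ be unit vectors with $\ip\va\vb>0$. Their arguments can be written as $\psi-\gamma$ and $\psi+\gamma$ with $|\gamma|<\pi/4$, and we call $\psi$ their \emph{bisector}. Given a second such pair $\va',\vb'$, with angles $\psi',\gamma'$, we write
\[
c=\ip\va\vb,\quad c'=\ip{\va'}{\vb'},\quad m=\ip{\va'}\vb,\quad m'=\ip\va{\vb'},\quad g=\cos(\gamma+\gamma'),
\]
and we let $\theta\in[-\pi,\pi]$ be $\psi-\psi'$ modulo $2\pi$.

\begin{fact}\label{fact:trig}
(a) $g\ge(c+c')/2$, and both $m$ and $m'$ are within $|\theta|$ of $g$.\\
(b) $m+m'\ge c+c'-\theta^2$.\\
(c) $cc'-mm'=\sin^2\theta-\sin^2(\gamma-\gamma')$.
\end{fact}

\begin{proof}
We have $c=\cos2\gamma$, $c'=\cos2\gamma'$, $m=\cos(\gamma+\gamma'+\theta)$ and $m'=\cos(\gamma+\gamma'-\theta)$. Thus $c+c'=2g\cos(\gamma-\gamma')$ and $m+m'=2g\cos\theta$, where $0<g\le1$. This gives (a) and (b). Part (c) follows from $cc'=g^2-\sin^2(\gamma-\gamma')$ and $mm'=g^2-\sin^2\theta$. \qed
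\end{proof}

\subsection{A Bound for All Parameters}

It turns out that $O(\sqrt\alpha)$ links suffice to guard all of $A$, however many distance scales $A$ spans.

\begin{lemma}\label{lem:disks}
Let $S$ be a finite set of nonzero points and let $\varepsilon>0$. There is a set $W\subseteq S$ with $|W|\le\lceil2\pi/\varepsilon\rceil$ and the following property. Every closed disk that has the origin on its boundary and meets $S$ is within distance $4\varepsilon^2\rho$ of a point of $W$, where $\rho$ is the radius of the disk.
\end{lemma}

\begin{proof}
By shrinking the disk towards the origin, we may assume that it has some $s\in S$ on its boundary and no point of $S$ in its interior. Call such a disk together with $s$ a \emph{tight pair}. Write its center as $\rho\vb$ and let $\va=s/|s|$, so that $|s|=2\rho\ip\va\vb$. The bisector of the tight pair is that of $\va$ and $\vb$.

Divide the circle into $\lceil2\pi/\varepsilon\rceil$ arcs of length at most $\varepsilon$. For each arc, among the tight pairs whose bisector lies in that arc (if there are any), choose one with $|s|$ smallest and put its point into $W$.

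Consider any tight pair, and use primes for the pair chosen in its arc. Then $|\theta|\le\varepsilon$ and $\tau=|s'|/|s|\le1$. Neither point is in the interior of the other's disk, which means that
\[
m\le\tau c\qquad\text{and}\qquad\tau m'\le c' .
\]
Let $E=\tau c-m\ge0$ and $y=(1-\tau)c$. By Fact~\ref{fact:trig}(b),
\[
E\le\tau c+m'-c-c'+\varepsilon^2\le(1-\tau)(m'-c)+\varepsilon^2 .
\]
By Fact~\ref{fact:trig}(a), $m'-c\le m+2\varepsilon-c\le2\varepsilon-y$. Hence $cE\le y(2\varepsilon-y)+\varepsilon^2\le2\varepsilon^2$. Since $|s'|=2\rho\tau c$, we conclude that
\[
|s'-\rho\vb|^2=\rho^2(1+4\tau cE)\le\rho^2(1+8\varepsilon^2)\le\rho^2(1+4\varepsilon^2)^2 ,
\]
as required. \qed
\end{proof}

\begin{proof}[of the upper bound in Theorem~\ref{thm:uniform}]
By Fact~\ref{fact:amenable} there is a $2$-amenable set $A$ with $|A|\ge\OPT(L)/2$. For each $u$, apply Lemma~\ref{lem:disks} to the senders of $A$ with $\varepsilon=1/(2\sqrt\alpha)$. This gives at most $\lceil4\pi\sqrt\alpha\rceil$ links that guard all of $A$. By Lemma~\ref{lem:guard}, $H(A)\le(1+2e)\lceil4\pi\sqrt\alpha\rceil$. By Lemma~\ref{lem:game}, every no-regret value $V$ satisfies $\OPT(L)\le2(4H(A)+1)V\le701\sqrt\alpha\cdot V$. \qed
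\end{proof}

\subsection{The Leading Constant}

For the exact constant we can afford only $o(\sqrt\alpha)$ guards, and we must count the links that they miss. We use two known results. The first is the planar case of~\cite{Dudley74,BI76}, and we include its short proof.

\begin{lemma}\label{lem:dudley}
Let $Y$ be a nonempty finite subset of the unit disk and let $0<\mu\le1$. There is a set $Y'\subseteq Y$ of size $O(\mu^{-1/2})$ such that $\max_{y\in Y'}\ip y\vb\ge\max_{y\in Y}\ip y\vb-\mu/4$ for every unit vector $\vb$.
\end{lemma}

\begin{proof}
Let $y(\vb)\in Y$ maximize $\ip y\vb$. The points $y(\vb)+\vb$ lie on the boundary of the sum of the convex hull of $Y$ and the unit disk. This is a convex curve of length at most $4\pi$. Cut it into $\lceil4\pi/\sqrt\mu\rceil$ arcs of length at most $\sqrt\mu$. From each arc that contains some point $y(\vb')+\vb'$, put one such $y(\vb')$ into $Y'$. If $y+\vb$ and $y'+\vb'$ are two of these points on the same arc, then
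\[
\ip{y-y'}\vb\le\ip{y-y'}{\vb-\vb'}\le|(y+\vb)-(y'+\vb')|^2/4\le\mu/4 ,
\]
as required. \qed
\end{proof}

The second is that the regular polygon minimizes Gaussian energy on the circle. This is \cite[Theorem~1.2]{CK07} for the $N$-gon and the completely monotonic function $x\mapsto e^{-\alpha x}$. It extends to coinciding points by continuity.

\begin{fact}[\cite{CK07}]\label{fact:ck}
For any points $z_1,\dots,z_N$ on the unit circle,
\[
\sum_{j\ne l}e^{-\alpha|z_j-z_l|^2}\ \ge\ N\sum_{j=1}^{N-1}e^{-4\alpha\sin^2(\pi j/N)} .
\]
\end{fact}

\begin{lemma}\label{lem:sharp}
Fix $\beta>1$ and let $M=\ln\alpha$. Every $M$-amenable set $A$ satisfies $H(A)\le(2\pi/t_\beta+o(1))\sqrt\alpha$ as $\alpha\to\infty$. The $o(1)$ term is uniform over all networks and noise levels.
\end{lemma}

\begin{proof}
Keep the origin at $s_u$, and set $\mu=\alpha^{-0.9}$ and $\zeta=\alpha^{-0.35}$. All constants in the $O(\cdot)$ terms below are absolute, and $\alpha$ is large.

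\medskip\noindent\emph{Step 1: choosing the guards.}
Let $w_0\in A$ have the sender nearest to the origin, at distance $d_0$. It guards every $v$ with $\rho_v\ge\alpha d_0$. Every other $v$ has $|s_v|\le2\rho_v<2\alpha d_0$.

Split the senders $s$ of $A$ with $|s|<2\alpha d_0$ into $O(\log\alpha)$ classes according to $\lfloor\log_2(|s|/d_0)\rfloor$. For each class, apply Lemma~\ref{lem:dudley} to the inverted points $s/|s|^2$, scaled to fit in the unit disk. Let $W$ consist of $w_0$ and the links selected in this way. Then $|W|=O(\alpha^{0.45}\log\alpha)$. By Lemma~\ref{lem:guard}, the links guarded by $W$ contribute $o(\sqrt\alpha)$ to $\sum_va_u(v)$.

Let $U$ be the set of links of $A$ not guarded by $W$. Since affectances are at most $1$, it remains to show that $|U|\le(2\pi/t_\beta+o(1))\sqrt\alpha$.

\medskip\noindent\emph{Step 2: the shape of an unguarded link.}
For $v\in U$ put
\[
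\va_v=\frac{s_v}{|s_v|},\qquad\vb_v=\frac{o_v}{\rho_v},\qquad c_v=\ip{\va_v}{\vb_v},\qquad\sigma_v=\frac{|s_v|}{2\rho_v}.
\]
Since $s_v\in D_v$, we have $\sigma_v\le c_v$.

Let $v,w\in U$, possibly equal. By the choice of $W$, it has a sender $s$ in the same class as $s_w$ with $\ip s{\vb_v}/|s|^2\ge(\ip{\va_w}{\vb_v}-\mu)/|s_w|$. This sender does not guard $v$, so
\begin{align*}
\frac{2\rho_v^2}\alpha<|s-o_v|^2-\rho_v^2
&=|s|^2\Big(1-2\rho_v\frac{\ip s{\vb_v}}{|s|^2}\Big)\\
&\le\frac{2\rho_v|s|^2}{|s_w|}\Big(\frac{|s_w|}{2\rho_v}-\ip{\va_w}{\vb_v}+\mu\Big).
\end{align*}
The last bracket must be positive, that is,
\begin{equation}\label{eq:shallow}
\ip{\va_w}{\vb_v}<\frac{|s_w|}{2\rho_v}+\mu .
\end{equation}
When $w=v$ the bracket is at most $\mu$ and $|s|\le2|s_v|$, so $2\rho_v^2/\alpha<16\rho_v^2\sigma_v\mu$. Together with~\eqref{eq:shallow} this gives
\begin{equation}\label{eq:shape}
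\alpha^{-0.1}/8<\sigma_v\le c_v<\sigma_v+\mu .
\end{equation}
In particular the bisector $\psi_v$ of $\va_v$ and $\vb_v$ is defined.

\medskip\noindent\emph{Step 3: links with close bisectors have almost the same geometry.}
Let $v\ne w$ be links of $U$ whose bisectors differ by $\theta$, where $|\theta|\le\alpha^{-1/2}\ln\alpha$. Use the notation of Fact~\ref{fact:trig}, with no primes for $v$ and primes for $w$, and let $\tau=|s_w|/|s_v|$. By Fact~\ref{fact:trig}(a) and~\eqref{eq:shape}, both $m$ and $m'$ exceed $\mu$. So~\eqref{eq:shallow} and~\eqref{eq:shape} give
\begin{equation}\label{eq:sandwich}
0<m-\mu<\tau c\qquad\text{and}\qquad0<m'-\mu<c'/\tau .
\end{equation}
Multiplying these, $mm'-cc'<2\mu$. By Fact~\ref{fact:trig}(c), $\sin^2(\gamma-\gamma')\le\theta^2+2\mu$, and hence $|\gamma-\gamma'|=O(\alpha^{-0.45})$.

It follows that $c'$, $g$, $m$, $m'$, $\sigma_v$ and $\sigma_w$ are all $c+O(\alpha^{-0.45})$. By~\eqref{eq:shape} they are all $(1+O(\zeta))c$. Now~\eqref{eq:sandwich} shows that both $\tau$ and $1/\tau$ are at least $1-O(\zeta)$, so $\tau=1+O(\zeta)$.

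\medskip\noindent\emph{Step 4: links with close bisectors interfere.}
For the same pair define
\[
G=\frac{|s_w-o_v|^2}{|s_v-o_v|^2}-1,\qquad G'=\frac{|s_v-o_w|^2}{|s_w-o_w|^2}-1 .
\]
Both are positive by~\eqref{eq:feas}. Let $E=\tau c-m$, $E'=c'/\tau-m'$, and $\xi=c-\sigma_v\in[0,\mu)$. Expanding the squares gives
\begin{align*}
|s_v-o_v|^2&=\rho_v^2(1-4\sigma_v\xi),\\
|s_w-o_v|^2-|s_v-o_v|^2&=4\rho_v^2\sigma_v\big(\tau E+\xi(1-\tau^2)\big).
\end{align*}
By Step 3, $cE=(1+O(\zeta))G/4+O(\mu\zeta)$. By symmetry, $c'E'=(1+O(\zeta))G'/4+O(\mu\zeta)$. Fact~\ref{fact:trig}(c) now yields
\[
\theta^2\ \ge\ cc'-mm'\ =\ \frac{c'}\tau E+mE'\ \ge\ (1-O(\zeta))\frac{G+G'}4-O(\mu\zeta).
\]
Both $\mu\zeta$ and $\zeta\theta^2$ are $O(\alpha^{-5/4})$, so $G+G'\le4\theta^2+O(\alpha^{-5/4})$. The two terms that this pair contributes to the sums in~\eqref{eq:feas} therefore satisfy
\begin{equation}\label{eq:pair}
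(1+G)^{-\alpha/2}+(1+G')^{-\alpha/2}\ \ge\ 2e^{-\alpha(G+G')/4}\ \ge\ (2-o(1))\,e^{-\alpha\theta^2}.
\end{equation}

\medskip\noindent\emph{Step 5: counting.}
Fix $t\in(0,t_\beta)$, let $N=\lceil2\pi\sqrt\alpha/t\rceil$, and suppose that $U$ contains $N$ links. For these links let $z_v=e^{\mathrm i\psi_v}$.

For a pair as in Step 3 we have $\alpha\theta^2=\alpha|z_v-z_w|^2+o(1)$. For any other pair, $|z_v-z_w|\ge2|\theta|/\pi$ gives $e^{-\alpha|z_v-z_w|^2}\le e^{-(4/\pi^2)\ln^2\alpha}=o(1/N)$. Sum~\eqref{eq:feas} over the $N$ links, and apply~\eqref{eq:pair} and then Fact~\ref{fact:ck}:
\[
\frac1\beta\ \ge\ \frac{1-o(1)}N\sum_{v\ne w}e^{-\alpha|z_v-z_w|^2}-o(1)\ \ge\ (1-o(1))\sum_{j=1}^{N-1}e^{-4\alpha\sin^2(\pi j/N)}-o(1).
\]
For each fixed $j$, the terms with indices $j$ and $N-j$ tend to $e^{-j^2t^2}$. So the lower limit of the right-hand side is at least $2\sum_{j\ge1}e^{-j^2t^2}>1/\beta$. This is a contradiction once $\alpha$ is large enough in terms of $\beta$ and $t$. Thus $|U|<N$, and $t$ may be taken arbitrarily close to $t_\beta$. \qed
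\end{proof}

\begin{proof}[of the upper bounds in Theorem~\ref{thm:main}]
By Fact~\ref{fact:amenable} there is a $(\ln\alpha)$-amenable set $A$ with $|A|\ge(1-1/\ln\alpha)\OPT(L)$. Combining Lemmas~\ref{lem:game} and~\ref{lem:sharp}, in each of the five games we have $\OPT(L)\le(8\pi/t_\beta+o(1))\sqrt\alpha\cdot V$ for every no-regret value $V$. For pure equilibria the same holds with $2\pi$ in place of $8\pi$. Finally, no solution of the basic game has value above $\OPT(L)$. \qed
\end{proof}

The same bounds settle the efficiency of the game with no upgrade at all.

\begin{corollary}\label{cor:poa}
For fixed $\beta>1$ and $\alpha\to\infty$, the supremum of $\OPT(L)/\N_{\min}(L)$ over planar networks is $(8\pi/t_\beta+o(1))\sqrt\alpha$. The same holds for the worst mixed Nash equilibrium.
\end{corollary}

\begin{proof}
The upper bound was just proved. For the lower bound, delete the control link from $L_1$. The two rings together are feasible, so $\OPT\ge2k(\alpha,\beta)$. The mixed profile from Lemma~\ref{lem:gadget} is an equilibrium of the basic game of value $1/2$. Now apply Lemma~\ref{lem:ring}. \qed
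\end{proof}

\section{Conclusion}

We have determined, to leading order in the path-loss exponent, how much interference cancellation, power control and a lower threshold can each hurt the worst equilibrium of a planar network. The answer is the same for all three upgrades, and it equals the price of total anarchy of the game before the upgrade.

Several questions remain. For a fixed exponent such as $\alpha=4$, our upper and lower bounds are still far apart. We also know only the order of growth, and not the leading constant, for PIC and for the comparison of the worst old equilibrium with the best new one. Finally, in three dimensions the bisectors lie on a sphere. Is the constant there determined by Gaussian energy minimization in the plane?

\end{document}
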